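# Near-optimal knockoffs for Ising models in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs turn any learning algorithm into a feature selection method with false discovery rate control. They require synthetic features that are exchangeable with the real ones and yet far from them. For Gaussian features, the best such knockoffs come from a semidefinite program. For Ising models, the known general sampler takes time exponential in the treewidth and has no guarantee on the distance. We give a polynomial-time sampler of exact knockoffs for every Ising model. Its weighted separation is within a factor $O(1+w^2\log p)$ of the best achieved by any knockoff for that model, where $p$ is the number of features and $w$ is at most the largest Euclidean row norm of the coupling matrix. The graph and the external field are arbitrary, and no mixing condition is needed. The proof shows that, once a random set of spins is frozen, the achievable separations are described up to constants by a Gaussian semidefinite program. The result extends to pairwise models on small alphabets. On large alphabets, approximation within $p^{1-\varepsilon}$ is NP-hard.

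## 1. Introduction

Let $J\in\mathbb R^{p\times p}$ be a symmetric coupling matrix with zero diagonal, let $b\in\mathbb R^p$ be an external field, and let the features $X\in\{-1,1\}^p$ follow the Ising model
$$\pi(x)\propto\exp\left(\tfrac12x^\top Jx+b^\top x\right).$$
A random vector $\tilde X$ is a *knockoff* of $X$ if, for every $j$, exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$. Its *separation* at $j$ is
$$s_j=\tfrac12\mathbb E(X_j-\tilde X_j)^2=\operatorname{Var}(X_j)\left(1-\operatorname{corr}(X_j,\tilde X_j)\right).$$
For weights $\alpha\in\mathbb R_+^p$, we study the problem
$$\mathrm{OPT}=\max\ \sum_{j=1}^p\alpha_js_j\quad\text{s.t. }\tilde X\text{ is a knockoff of }X.\tag{1}$$
A *sampler* receives $J,b,\alpha$ and one observation $X$, and returns $\tilde X$.

Every knockoff yields finite-sample control of the false discovery rate [2, 5], including the useless choice $\tilde X=X$. Separation is what carries the signal. For instance, if $Y$ equals $\beta^\top X$ plus independent noise, then $\mathbb E[(X_j-\tilde X_j)Y]=\beta_js_j$. The weights $\alpha_j=1/\operatorname{Var}(X_j)$ correspond to the usual goal of low average correlation.

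### Knockoff samplers

Candès et al. [5] give a sampler for Gaussian features and an abstract sequential scheme for other laws. They leave open how to construct and how to choose knockoffs in general. Efficient exact samplers are known for hidden Markov models [18] and for some latent variable models [7, 8]. Generative networks give approximate knockoffs [16].

The closest work is that of Bates et al. [3]. They ask how to sample knockoffs efficiently and how to make them powerful, with the Ising model as their motivating example. Their sampler uses $O(p2^{\mathrm{tw}})$ density evaluations on graphs of treewidth $\mathrm{tw}$, and they prove an exponential lower bound when the density is a black box. Freezing some variables lowers the cost [3, 9]. In the extreme, one resamples a random class of a $\chi$-coloring and loses a factor of order $\chi$. On dense graphs this factor can be $p$.

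### Quality of knockoffs

For Gaussian features with precision matrix $\Theta$, the achievable separations are exactly the vectors $s\ge0$ with $\operatorname{diag}(s)\preceq2\Theta^{-1}$. Thus (1) is a semidefinite program (SDP) [5]. The consequences of this constraint for power are studied in [11, 12, 20].

For other laws, the covariance matrix gives only an upper bound on (1), against which samplers are compared numerically [3]. For Ising models, (1) is a linear program in $4^p$ variables, and even approximate sampling from $\pi$ is NP-hard [19]. To our knowledge, no polynomial-time sampler was known to come near the optimum on dense graphs.

### Our contributions

Define
$$w^2=\max_j\sum_i\min\{J_{ij}^2,1\}.$$
Our main result, Theorem 3, is a polynomial-time exact sampler that solves (1) within a factor $O(1+w^2\log p)$. The parameter $w$ is bounded in the standard families:

- On graphs of maximum degree $D$, $w^2\le D$ for all couplings.
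- For the spin glass $J_{ij}=\pm\beta/\sqrt p$, $w\le\beta$ at every inverse temperature $\beta$.
- For mean-field couplings $|J_{ij}|\le\beta/p$, $w^2\le\beta^2/p$.

The guarantee is relative to the optimum of the given model. This optimum can be polynomially small even when $w\le1$ (Example 1), so the proof needs an upper bound that applies to all knockoffs (Theorem 2). The sampler never draws from $\pi$ or computes its moments. It avoids the lower bound of [3] by reading $J$.

Table 1 compares the guarantees. There $\Lambda=-\lambda_{\min}(J)$, and $r$ is the largest Euclidean row norm of $J$.

| Sampler | Time | Approximation factor for (1) |
|---|---|---|
| Metropolized [3] | exponential in treewidth | none known |
| Random color class | polynomial, given the coloring | $2\chi$ |
| Gaussian auxiliary field (§2.2) | polynomial | $e^{O(1+\Lambda)}$ |
| Theorem 1 | $O(p^3)$ | $O(1+\Lambda+r^2)$ |
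| Theorem 3 | polynomial | $O(1+w^2\log p)$ |

*Table 1. Exact knockoff samplers for Ising models.*

### Outline

In §2 we show how to decouple a random subset of the spins. In §3 we bound the separation of an arbitrary knockoff. In §4 we combine the two to prove the main result. Larger alphabets are treated in §5, and §6 closes with the remaining questions.

### Notation

We assume $p\ge2$. The *local field* $h_j(x)=b_j+(Jx)_j$ does not depend on $x_j$, and we abbreviate $h_j(X)$ to $h_j$. With $\nu(h)=\cosh^{-2}h$, we have $\operatorname{Var}(X_j\mid X_{-j})=\nu(h_j)$. Set $v_j=\mathbb E\nu(h_j)$. Note that
$$|(\log\nu)'|\le2,\qquad(\log\nu)''\ge-2.\tag{2}$$
Conditioning on the spins outside a set $S$ gives an Ising model on $S$ with the same local fields and with the principal submatrix $J_S$ as couplings.

The vector $x^j$ is $x$ with spin $j$ flipped. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\circ$ for the entrywise product. The letter $c$ denotes positive absolute constants. Running times count operations on real numbers, elementary functions, and uniform or normal draws.

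## 2. Decoupling

All our samplers follow the latent variable principle of [7, 8]. From $X$ we generate auxiliary data, given which the spins are independent. We then draw $\tilde X$ afresh from this conditional law. The result is an exact knockoff, and $s_j$ is the expected conditional variance of $X_j$.

In §2.1 we record what exchangeability implies for one spin. In §2.2 we recall how a diagonal shift of $J$ decouples the spins. In §2.3 we make this shift small.

### 2.1. A single spin

**Proposition 1.** *Let $\tilde X$ be any knockoff and $T=\{j:X_j\ne\tilde X_j\}$. For every function $f$,*
$$\mathbb E\left[\mathbf 1_{j\in T}f(X,T)\right]=\mathbb E\left[\mathbf 1_{j\in T}f(X^j,T)\right].\tag{3}$$
*Moreover, $\mathbb P(j\in T\mid X_{-j})\le\nu(h_j)$. In particular, $s_j=2\mathbb P(j\in T)\le2v_j$.*

*Proof.* Exchanging $X_j$ and $\tilde X_j$ preserves $T$, and it flips $X_j$ when $j\in T$. This gives (3). Let $\pi_\pm$ be the probabilities of $X_j=\pm1$ given $X_{-j}$. By (3), the event $j\in T$ splits equally between the two values of $X_j$. Its conditional probability is therefore at most $2\min\{\pi_+,\pi_-\}\le4\pi_+\pi_-=\nu(h_j)$. ∎

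Resampling one uniformly chosen spin given the others attains $s_j=v_j/p$. Hence
$$\mathrm{OPT}\ge\frac1p\sum_j\alpha_jv_j.\tag{4}$$

### 2.2. Diagonal shifts

The first claim below is the Hubbard–Stratonovich transformation [10], used for sampling in [14].

**Proposition 2.** *Let $M=J+\operatorname{diag}(d)\succ0$ and $Z=MX+M^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector. Given $Z$, the spins are independent with variances $\nu(b_j+Z_j)$, and*
$$\mathbb E[\nu(b_j+Z_j)\mid X]\ge e^{-3d_j}\nu(h_j).$$

*Proof.* As a function of $x$, the likelihood of $Z$ is proportional to $\exp(Z^\top x-\frac12x^\top Mx)$. Since $x^\top\operatorname{diag}(d)x$ is constant, the posterior is proportional to $\exp((b+Z)^\top x)$.

Given $X$, the variable $b_j+Z_j$ is normal with mean $h_j+d_jX_j$ and variance $d_j$. By (2), the mean of $\log\nu(b_j+Z_j)$ is at least $\log\nu(h_j)-2d_j-d_j$. Jensen's inequality completes the proof. ∎

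### 2.3. Rank-one thinning

The loss in Proposition 2 is exponential in the shift. We lower the shift on some spins by freezing others.

The *thinning procedure* takes a vector $d$ with $M_0=J+\operatorname{diag}(d)\succ0$, rates $q\in(0,1]^p$, and bits $I_1,\dots,I_p$. Let $\Phi_k$ be the inverse of the matrix $M_k$ after step $k$, padded with zeros at deleted indices. Step $k$ computes
$$d_k'=d_k-\frac{1-q_k}{(\Phi_{k-1})_{kk}}.$$
If $I_k=1$, it replaces the diagonal entry $d_k$ by $d_k'$. Otherwise, it deletes row and column $k$. Observe that $d_k'$ depends only on the earlier bits $I_{<k}$.

Tracking an inverse under rank-one updates is the device behind the barrier method [4]. Related martingales for inverses with random diagonals appear in [17].

**Proposition 3.** *Every $M_k$ is positive definite. With $\varphi=\Phi_{k-1}e_k$,*
$$\Phi_k=\Phi_{k-1}+\left(\frac{I_k}{q_k}-1\right)\frac{\varphi\varphi^\top}{\varphi_k},\qquad0<d_k'\le q_kd_k+(Je_k)^\top\Phi_{k-1}Je_k.\tag{5}$$
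*In particular, $J_S+\operatorname{diag}(d_S')\succ0$ for $S=\{k:I_k=1\}$.*

*Proof.* Deleting index $k$ preserves positive definiteness. It changes the padded inverse to $\Phi^-=\Phi_{k-1}-\varphi\varphi^\top/\varphi_k$.

Lowering the $k$-th diagonal entry by $(1-q_k)/\varphi_k<1/\varphi_k$ also preserves positive definiteness. By the Sherman–Morrison formula, it adds $(1/q_k-1)\varphi\varphi^\top/\varphi_k$ to the inverse.

Finally, the Schur complement formula gives $1/\varphi_k=d_k-(Je_k)^\top\Phi^-Je_k$. Hence
$$d_k'=q_kd_k+(1-q_k)(Je_k)^\top\Phi^-Je_k,$$
and $0\preceq\Phi^-\preceq\Phi_{k-1}$. ∎

Thinning alone gives a dimension-free guarantee for every spin.

**Theorem 1.** *Suppose $\lambda_{\min}(J)\ge-\Lambda$ and $|Je_j|\le r$ for all $j$. In $O(p^3)$ operations one can sample a knockoff with*
$$s_j\ge\frac{v_j}{23(1+\Lambda+3r^2)}\quad\text{for all }j.$$

*Proof.* Let $\delta=1+3r^2$. Run the thinning procedure with $d_k=\Lambda+\delta$ and $q_k=q=1/(3(\Lambda+\delta))$, using i.i.d. Bernoulli($q$) bits independent of $X$. By (5), $\Phi_k$ is a martingale, and $\|\Phi_0\|\le1/\delta$. Thus $\mathbb Ed_j'\le1/3+r^2/\delta\le2/3$.

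Condition on the bits and on the spins outside $S$, and apply Proposition 2 with the shift $d_S'$. Since $I_j$, $d_j'$ and $X$ are independent,
$$s_j\ge qv_j\,\mathbb Ee^{-3d_j'}\ge qe^{-2}v_j.$$
The claim follows from $3e^2<23$. ∎

By Proposition 1, this sampler is within a constant factor of optimal whenever $\|J\|$ is bounded.

## 3. Limits on separation

We now show that knockoffs of an Ising model obey a spectral constraint like the Gaussian one. The role of the precision matrix is played by a discrete Fisher information matrix, whose diagonal entries are
$$\kappa_j=\mathbb E[1/\nu(h_j)]\ge1.$$
We use Schur's inequality: $\|P\circ N\|\le(\max_iP_{ii})\|N\|$ whenever $P\succeq0$.

**Theorem 2.** *Suppose $|Je_j|\le1$ for all $j$.*

*(a) $J\preceq15\operatorname{diag}(\kappa)$.*

*(b) Let $\tilde X$ be any knockoff and $\tau_j=\mathbb P(X_j\ne\tilde X_j)$. If $0\le t_j\le\min\{\tau_j,1/\kappa_j\}$ for all $j$ and $R=\operatorname{diag}(t)^{1/2}$, then $\|RJR\|\le270$.*

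*Proof.* Define
$$W_i(x)=\frac{\pi(x^i)}{\pi(x)}=e^{-2x_ih_i(x)},\qquad\sigma_i(x)=\frac{x_i(1+W_i(x))}2,\qquad\partial_if(x)=\frac{x_i(f(x)-f(x^i))}2.$$
For every $f$ we have $\mathbb E[W_if(X)]=\mathbb Ef(X^i)$. This gives the standard integration by parts formula $\mathbb E[\sigma_if]=\mathbb E\partial_if$.

Let $A_{ij}=\frac14\sinh4J_{ij}$ and $B_{ij}=\frac14(\cosh4J_{ij}-1)$. For $i\ne j$,
$$W_i(x^j)=W_i(x)e^{4J_{ij}x_ix_j}=W_i(x)(1+4B_{ij}+4A_{ij}x_ix_j).$$
Direct computation then gives
$$\partial_j\sigma_j=1/\nu(h_j),\qquad\partial_j\sigma_i=-W_i(A_{ij}+B_{ij}x_ix_j)\quad(i\ne j).\tag{6}$$

Let $\Gamma=\mathbb EXX^\top$, which is positive semidefinite with unit diagonal. We have $\mathbb EW_i=1$ and, for $i\ne j$,
$$\mathbb E[W_iX_iX_j]=-\Gamma_{ij},\qquad\mathbb E[W_iW_j]=\mathbb EW_i(X^j).$$
Therefore
$$K:=\mathbb E\sigma\sigma^\top=\operatorname{diag}(\kappa)-A+B\circ\Gamma,$$
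$$K':=\operatorname{Cov}(W)=\operatorname{diag}(\operatorname{Var}W_i)+4B-4A\circ\Gamma.$$
Also $\mathbb EW_i^2\le4\mathbb E\sigma_i^2=4\kappa_i$.

Since $|J_{ij}|\le1$, we have $|A_{ij}|\le7|J_{ij}|$, and both $|A_{ij}-J_{ij}|$ and $B_{ij}$ are at most $7J_{ij}^2$. Bounding operator norms by absolute row sums yields
$$\|A-J\|,\ \|B\|,\ \|B\circ\Gamma\|\le7,\qquad(A^2)_{ii}\le49.$$
Part (a) follows from $K\succeq0$ and $\kappa_j\ge1$.

For part (b), let $\lambda=\|RAR\|$ and choose a unit vector $y$ with $|RARy|=\lambda$. Put $u=Ry$ and $f=u^\top\sigma$. Since $t_j\le t_j\kappa_j\le1$,
$$\mathbb Ef^2=y^\top RKRy\le8+\lambda.$$
By (3), the variables $\mathbf 1_{j\in T}X_j$ are orthogonal, with squared norms $\tau_j$. Their inner products with $f$ are $\mathbb E[\mathbf 1_{j\in T}\partial_jf]$. Bessel's inequality gives
$$\sum_{j:\tau_j>0}\frac{\left(\mathbb E[\mathbf 1_{j\in T}\partial_jf]\right)^2}{\tau_j}\le8+\lambda.\tag{7}$$

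The set $T$ may depend on $X$ in any way, so we need $\partial_jf$ to be nearly constant. By (6),
$$\partial_jf=-(Au)_j+\eta_j,\qquad\eta_j=\frac{u_j}{\nu(h_j)}-\sum_iA_{ij}u_i(W_i-1)-X_j\sum_iB_{ij}u_iX_iW_i.$$
Call the three terms $\eta_j^{(1)},\eta_j^{(2)},\eta_j^{(3)}$.- By Proposition 1, $\sum_j\|\mathbf 1_{j\in T}\eta_j^{(1)}\|_2^2\le\sum_ju_j^2\kappa_j\le1$.
- By Schur's inequality, applied to $A^2$ and then to $\Gamma$,
$$\sum_j\|\eta_j^{(2)}\|_2^2=y^\top\left(A^2\circ(RK'R)\right)y\le49(4+28+4\lambda)=14^2(8+\lambda).$$
- By the triangle inequality, $\|\eta_j^{(3)}\|_2\le2\sum_iB_{ij}|y_i|$. Hence $\sum_j\|\eta_j^{(3)}\|_2^2\le14^2$.

For $\tau_j>0$, the Cauchy–Schwarz inequality gives
$$\sqrt{\tau_j}\,|(Au)_j|\le\frac{|\mathbb E[\mathbf 1_{j\in T}\partial_jf]|}{\sqrt{\tau_j}}+\|\mathbf 1_{j\in T}\eta_j\|_2.$$
Take Euclidean norms over $j$, and use $t\le\tau$, (7), and the three bounds above. We find
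$$\lambda=|RAu|\le15\sqrt{8+\lambda}+15.$$
Thus $\lambda\le263$, and $\|RJR\|\le\lambda+7\le270$. ∎

**Example 1.** Let $b=0$ and $J_{ij}=-\beta/p$ for $i\ne j$, where $1\le\beta\le\sqrt p$. The probability $\pi(x)$ decreases in $|\sum_ix_i|$, so this quantity is stochastically smaller than under the uniform law. As $|h_j|\le(|\sum_iX_i|+1)/\sqrt p$, we get $\kappa_j\le2e^4$, and hence $v_j\ge1/(2e^4)$.

Apply Theorem 2 with $t=\tau/(2e^4)$. It gives $(\beta/p)(\sum_jt_j-1)\le270$. So every knockoff has average separation $O(1/\beta)$, although every spin has constant conditional variance. Since $\Lambda\le\beta$ and $r\le1$, the linear dependence on $\Lambda$ in Theorem 1 is necessary. ∎

## 4. General case

Theorem 2 is informative when $\kappa_j$ is comparable to $1/v_j$. At low temperature this can fail, since a spin may be free in one phase and pinned in another. We therefore adapt the sampler to the phase of the observation.

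In §4.1 we predict the local fields from a set of frozen spins. In §4.2 we use the predictions to write an SDP. In §4.3 we round its solution to a knockoff, and in §4.4 we derive the guarantees. Throughout,
$$L=36+6\log p,\qquad\rho=\frac1{2+2Lw^2},\qquad\gamma=e^6.$$

### 4.1. Predicting the local fields

We estimate dense linear forms from a random sample of coordinates, as in [1]. Write $J=J^{\rm s}+J^{\rm l}$, where $J^{\rm s}$ holds the entries of absolute value at most $1/L$.

**Step 1.** Put each index in $F_0$ with probability $\rho$, independently of the other indices and of $X$. Let
$$F=\Big\{j\in F_0:\ L\sum_{i\in F_0}J_{ij}^2\le1\Big\}.$$
Reveal $U=(F_0,X_{F^c})$. For $j\in F$, compute from $U$
$$\hat h_j=b_j+\sum_{i\notin F_0}\left(J_{ij}^{\rm l}+\frac{J_{ij}^{\rm s}}{1-\rho}\right)X_i,\qquad\hat v_j=\nu(\hat h_j).$$

Given $U$, the spins $X_F$ form an Ising model whose coupling matrix has row norms at most 1. The prediction error $g_j=h_j-\hat h_j$ equals
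$$g_j=\sum_{i\in F_0}J_{ij}^{\rm l}X_i+\epsilon_j,\qquad\epsilon_j=\sum_iJ_{ij}^{\rm s}X_i\frac{\mathbf 1_{i\in F_0}-\rho}{1-\rho}.$$
For $j\in F$, the first sum is at most 1 in absolute value, because $|J_{ij}^{\rm l}|\le LJ_{ij}^2$.

Let $\xi=\max_{1\le j\le p}|\epsilon_j|$ and $\Delta=e^{2(\xi-2)}\mathbf 1_{\xi>2}$. Then $\Delta$ is either 0 or larger than 1. By (2),
$$\max\left\{\frac{\nu(h_j)}{\hat v_j},\frac{\hat v_j}{\nu(h_j)}\right\}\le e^{2|g_j|}\le\gamma\max\{1,\Delta\}\qquad(j\in F).\tag{8}$$
Call $U$ *good* if $\mathbb E[\Delta\mid U]\le1/4$, and *bad* otherwise. This distinction is used only in the analysis. For good $U$ and $j\in F$, (8) gives
$$\mathbb E[\nu(h_j)\mid U]\le2\gamma\hat v_j,\qquad\mathbb E[1/\nu(h_j)\mid U]\le2\gamma/\hat v_j.\tag{9}$$

The next bound is relative to $v_j$, which may be exponentially small.

**Proposition 4.** *For every $j$, we have $\mathbb P(j\in F)\ge\rho/2$ and*
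$$\mathbb E\left[\nu(h_j)\mathbf 1_{j\in F}\mathbf 1_{U\text{ bad}}\right]\le\frac{\rho v_j}{8p}.$$

*Proof.* If $j\in F_0\setminus F$, then $L\sum_{i\in F_0}\min\{J_{ij}^2,1\}>1$. Given $j\in F_0$, this has probability at most $L\rho w^2\le1/2$ by Markov's inequality. This proves the first claim.

Given $X$, the variable $\epsilon_j$ is a sum of independent centered terms. Each is bounded by $1/L$, and their variances total at most $2\rho w^2\le1/L$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E[e^{\pm L\epsilon_j}\mid X]\le e^L$. Moreover, $\Delta\le\Delta^2\le\sum_je^{L(|\epsilon_j|-2)}$. Hence
$$\mathbb E[\Delta\mid X]\le\mathbb E[\Delta^2\mid X]\le2pe^{-L}.$$

Split according to whether $\Delta=0$, and use (8):
$$\mathbb E[\nu(h_j)\mathbf 1_{j\in F}\mathbf 1_{U\text{ bad}}]\le\mathbb E[\nu(h_j)\Delta]+\gamma\,\mathbb E[\hat v_j\mathbf 1_{j\in F}\mathbf 1_{U\text{ bad}}].$$
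Here $\mathbf 1_{U\text{ bad}}\le4\mathbb E[\Delta\mid U]$, and $\hat v_j\mathbf 1_{j\in F}$ is a function of $U$. So the last expectation is at most
$$4\mathbb E[\hat v_j\mathbf 1_{j\in F}\Delta]\le4\gamma\,\mathbb E[\nu(h_j)\Delta^2].$$
The total is at most $10\gamma^2pe^{-L}v_j$.

Finally, $\rho\ge1/(4Lp)$ because $w^2\le p$. Also $e^L\ge Le^{L/2}\ge320\gamma^2Lp^3$. These two bounds give the second claim. ∎

### 4.2. SDP formulation

**Step 2.** Form the matrix
$$\Theta=31\gamma\operatorname{diag}(\hat v)^{-1}-J_F.$$
If $F$ is empty or $\Theta$ is not positive definite, return $\tilde X=X$. Otherwise, find a feasible $t>0$ that attains at least half the value of
$$\max\ \sum_{j\in F}\alpha_jt_j\quad\text{s.t. }0\preceq\operatorname{diag}(t)\preceq\Theta^{-1}.\tag{10}$$

Up to a factor 2, (10) is the knockoff problem for a Gaussian vector with precision matrix $\Theta$. In the variables $t_j\Theta_{jj}$, its feasible set contains $[0,1/p]^F$ and lies in $[0,1]^F$. Step 2 therefore takes polynomial time, whatever the conditioning of $\Theta$. Feasibility also gives $\operatorname{diag}(t)^{-1}\succeq\Theta$, and hence
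$$J_F+\operatorname{diag}(t)^{-1}\succeq0,\qquad t_j\le\frac{\hat v_j}{31\gamma}.\tag{11}$$

**Proposition 5.** *If $U$ is good, then $\Theta\succ0$. Moreover, let $\tau$ be the vector of disagreement probabilities of any knockoff for the law of $X_F$ given $U$. Then $\tau/(1144\gamma^2)$ is feasible for (10).*

*Proof.* We apply Theorem 2 to the conditional model, for which $\kappa_j\le2\gamma/\hat v_j$ by (9). Part (a) gives $J_F\preceq30\gamma\operatorname{diag}(\hat v)^{-1}$, so $\Theta\succ0$.

By Proposition 1 and (9), $\tau_j\le2\gamma\hat v_j$. Thus $t^0=\tau/(4\gamma^2)$ satisfies the hypothesis of part (b), and $t_j^0\Theta_{jj}\le16$. With $R=\operatorname{diag}(t^0)^{1/2}$, we obtain $\|R\Theta R\|\le286$. This is equivalent to $\operatorname{diag}(t^0)\preceq286\,\Theta^{-1}$. ∎

### 4.3. Rounding

We next freeze each spin with a probability that depends on its value, chosen to cancel the predicted field. The field dynamics of [6] changes external fields in the same way.

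**Step 3.** Given $(U,X)$, draw independent bits $I_j$, $j\in F$, with
$$\mathbb P(I_j=1\mid U,X)=\frac{t_j}{2\gamma}\cosh(\hat h_j)\,e^{-X_j\hat h_j}.\tag{12}$$
Run the thinning procedure on $J_F$ with these bits, $d_j=2/t_j$ and $q_j=t_j$. Reveal the bits and the spins outside $S=\{j\in F:I_j=1\}$.

**Step 4.** Apply Proposition 2, with the shift $d_S'$, to the conditional law of $X_S$. Draw $\tilde X_S$ afresh given $Z$, and set $\tilde X_j=X_j$ for $j\notin S$.

**Proposition 6.** *Let $t>0$ be any feasible point of (10) determined by $U$. Then Steps 3 and 4 return an exact knockoff. For good $U$ and every $j\in F$,*
$$\tfrac12\mathbb E[(X_j-\tilde X_j)^2\mid U]\ge ct_j.$$

*Proof.* By (11), the right side of (12) is at most $t_j/(\gamma\hat v_j)\le1$. Also $M_0\succeq\operatorname{diag}(t)^{-1}$, so the thinning procedure is well defined and $\|\Phi_0\|\le1$.

Given everything revealed in Step 3, the law of $X_S$ is proportional to $\pi(x)\prod_{j\in S}e^{-x_j\hat h_j}$. This is an explicit Ising model with couplings $J_S$ and local fields $g_j$. By Propositions 2 and 3, its spins are independent given $Z$. Hence the output is an exact knockoff, whether or not $U$ is good.

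Now fix a good $U$, condition on it throughout, and number the elements of $F$ from 1. Given $X_{-j}$, the bits $I_{<j}$ are independent of $X_j$. Averaging (12) over $X_j$ gives
$$\frac{t_j}{4\gamma}\le\mathbb P(I_j=1\mid X_{-j},I_{<j})=\frac{t_j}{2\gamma}\,\frac{\cosh\hat h_j\cosh g_j}{\cosh h_j}\le\frac{t_j}{2\gamma}e^{2|g_j|}.\tag{13}$$
The lower bound uses $\cosh(\hat h_j+g_j)\le2\cosh\hat h_j\cosh g_j$.

The bits are dependent, so we stop the martingale argument of Theorem 1 when the predictions become unreliable. Let
$$N_k=\mathbb E[\Delta\mid I_1,\dots,I_k],\qquad E_k=\{N_0,\dots,N_{k-1}\le1\}.$$
The events $E_k$ decrease, and $E_k$ is determined by $I_{<k}$. By Doob's maximal inequality, $\mathbb P(E_k^c)\le N_0\le1/4$.

On $E_k$, (8) and (13) give
$$\mathbb P(I_k=1\mid I_{<k})\le\frac{t_k(1+N_{k-1})}2\le q_k.$$
Therefore (5) gives $\mathbb E[\mathbf 1_{E_k}\Phi_k]\preceq\mathbb E[\mathbf 1_{E_k}\Phi_{k-1}]$. Since $\Phi_k\succeq0$, induction yields $\mathbb E[\mathbf 1_{E_j}\Phi_{j-1}]\preceq\Phi_0$. The second part of (5) now shows that
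$$\mathbb E[\mathbf 1_{E_j}d_j']\le2+|J_Fe_j|^2\le3.$$

Consider the event $H_j=\{d_j'\le12,\ |g_j|\le3\}$. It can fail only on $E_j^c$, on $E_j\cap\{d_j'>12\}$, or on $\{\Delta>0\}$. Each of these has probability at most $1/4$, so $\mathbb P(H_j)\ge1/4$.

The event $H_j$ is determined by $(X_{-j},I_{<j})$. Thus (13) gives $\mathbb P(I_j=1,H_j)\ge t_j/(16\gamma)$. By Proposition 2,
$$\tfrac12\mathbb E(X_j-\tilde X_j)^2\ge\mathbb E\left[I_j\,e^{-3d_j'}\nu(g_j)\right]\ge\frac{e^{-36}\nu(3)}{16\gamma}\,t_j.\qquad∎$$

### 4.4. Approximation guarantees

**Theorem 3.** *For every $J$, $b$ and $\alpha\ge0$, Steps 1–4 run in polynomial time and return an exact knockoff with*
$$\sum_j\alpha_js_j\ge\frac{c}{1+w^2\log p}\,\mathrm{OPT}.$$

*Proof.* Exactness follows from Proposition 6. Apart from the SDP, the sampler uses $O(p^3)$ operations.

Let $(X,X^*)$ be optimal for (1) and independent of $F_0$, with separations $s^*$. An exchange at $j\in F$ does not change $U$. Hence, given $U$, the vector $X_F^*$ is a knockoff of $X_F$.

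For $j\in F$, let $\tau_j(U)=\mathbb P(X_j\ne X_j^*\mid U)$. By Propositions 1 and 4,
$$\tau_j(U)\le\mathbb E[\nu(h_j)\mid U],\qquad\mathbb E[\mathbf 1_{j\in F}\tau_j(U)]=\mathbb P(j\in F)\,\frac{s_j^*}2\ge\frac{\rho s_j^*}4.$$
The second part of Proposition 4, together with (4), then gives
$$\mathbb E\Big[\mathbf 1_{U\text{ good}}\sum_{j\in F}\alpha_j\tau_j(U)\Big]\ge\frac\rho4\mathrm{OPT}-\frac\rho{8p}\sum_j\alpha_jv_j\ge\frac\rho8\mathrm{OPT}.$$
For good $U$, Proposition 5 shows that Step 2 attains at least $\sum_{j\in F}\alpha_j\tau_j(U)/(2288\gamma^2)$. Proposition 6 loses one more absolute constant. Finally, $1/\rho=O(1+w^2\log p)$. ∎

A different choice of $t$ gives a guarantee for all spins at once. Let $G$ be the graph of nonzero couplings. The Lovász number of its complement [13] is
$$\bar\vartheta=\max\Big\{\sum_{i,j}P_{ij}:\ P\succeq0,\ \operatorname{tr}P=1,\ P_{ij}=0\text{ for nonadjacent }i\ne j\Big\}.$$
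It is at most the chromatic number of $G$.

**Corollary 1.** *Let $\mu=\bar\vartheta$, or let $\mu=2$ if all $J_{ij}\ge0$. In polynomial time one can sample a knockoff with*
$$s_j\ge\frac{c\,v_j}{\mu(1+w^2\log p)}\quad\text{for all }j.$$

*Proof.* Suppose $\Theta\succ0$, and let $\bar\Theta$ be its rescaling to unit diagonal. For a unit vector $y$, the matrix $\bar\Theta\circ yy^\top$, padded with zeros, is feasible in the definition of $\bar\vartheta$. Hence $\|\bar\Theta\|\le\bar\vartheta$. If all $J_{ij}\ge0$, then $\bar\Theta$ is the identity minus an entrywise nonnegative matrix. By the Perron–Frobenius theorem that matrix has norm below 1, so $\|\bar\Theta\|\le2$.

In Step 2, take the feasible point $t_j=1/(\|\bar\Theta\|\Theta_{jj})$. For good $U$, (9) gives $t_j\ge\mathbb E[\nu(h_j)\mid U]/(62\gamma^2\mu)$. Since $F$ is independent of $X$, Proposition 4 gives $\mathbb E[\nu(h_j)\mathbf 1_{j\in F}\mathbf 1_{U\text{ good}}]\ge\rho v_j/4$. Now apply Proposition 6. ∎

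**Remark 1.** Spector and Janson [20] show that maximizing separation can make a feature reconstructable from the other features and the knockoffs. They propose to control $\mathbb E\operatorname{Var}(X_j\mid X_{-j},\tilde X)$ instead. For any knockoff, this quantity is at most $2s_j$, since $\tilde X_j$ can be used to predict $X_j$. For our samplers it is at least $s_j$, since $X_j$ is independent of $(X_{-j},\tilde X)$ given the auxiliary data. Theorem 3 therefore also holds for weighted sums of these variances. ∎

## 5. Larger alphabets

We finally consider pairwise Markov random fields with more than two symbols. The guarantee carries over when the alphabet is small (§5.1), and no such guarantee is possible when it is unrestricted (§5.2).

### 5.1. Small alphabets

Let $\pi(x)\propto\exp\big(\sum_{i<j}\psi_{ij}(x_i,x_j)+\sum_j\psi_j(x_j)\big)$ on $\{1,\dots,m\}^p$. Define $w$ as before, with $\|\psi_{ij}\|_\infty$ in place of $J_{ij}$. Let $\ell_j$ be symmetric nonnegative functions with $\ell_j(a,a)=0$.

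**Proposition 7.** *In polynomial time one can sample an exact knockoff that maximizes $\sum_j\mathbb E\ell_j(X_j,\tilde X_j)$ within a factor $O(m(1+w^2\log p))$.*

*Proof.* Independently for each $j$, draw $X_j'$ uniformly from the symbols other than $X_j$, and reveal the unordered pair $Q_j=\{X_j,X_j'\}$. Given $Q$, the law of $X$ is $\pi$ restricted to $\prod_jQ_j$. This is an Ising model with $|J_{ij}|\le\|\psi_{ij}\|_\infty$. Apply Theorem 3 to it with $\alpha_j=\ell_j(Q_j)/2$.

It remains to bound its expected optimum. Let $X^*$ be an optimal knockoff, independent of $Q$ given $X$. Put $\hat X_j=X_j^*$ if $Q_j=\{X_j,X_j^*\}$, and $\hat X_j=X_j$ otherwise. On the first event, exchanging $X_j$ and $X_j^*$ preserves the joint probability of $(X,X^*,Q)$. Hence $\hat X$ is a knockoff given $Q$. Its expected objective is $1/(m-1)$ times that of $X^*$. ∎

### 5.2. Hardness

For a graph $G$ on $p$ vertices, let the feature $X_j$ consist of a bit $a_j$ and one bit $z_{j,e}$ for each incident edge $e$. Let $X$ be uniform on the solutions of
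$$z_{i,e}+z_{j,e}=a_ia_j\pmod2\qquad\text{for all edges }e=\{i,j\}.\tag{14}$$
Each constraint is that of a Popescu–Rohrlich box [15]. The model is a pairwise Markov random field on $G$, and it can be sampled in linear time. Given $X_{-j}$, the feature $X_j$ is uniform on two values, one for each choice of $a_j$.

**Proposition 8.** *For this model, the achievable vectors $(\mathbb P(X_j\ne\tilde X_j))_j$ form exactly the stable set polytope of $G$. Consequently, for any $\varepsilon>0$, no randomized polynomial-time sampler maximizes $\sum_j\mathbb P(X_j\ne\tilde X_j)$ within a factor $p^{1-\varepsilon}$ on all these models, unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* For any knockoff, every vector obtained by mixing coordinates of $X$ and $\tilde X$ satisfies (14) almost surely. In particular, $X_j\ne\tilde X_j$ forces $a_j\ne\tilde a_j$. Summing (14) over the four mixtures at an edge $\{i,j\}$ gives
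$$0=(a_i+\tilde a_i)(a_j+\tilde a_j)\pmod2.$$
Hence the changed coordinates form a stable set.

Conversely, the features in a stable set are independent given the rest. Switching each of them to its other value gives a knockoff. Mixtures of these knockoffs give the whole polytope.

Run the supposed sampler on $O(p)$ independent draws of $X$, and keep the largest changed set. With probability at least $2/3$, this is a stable set within a factor $2p^{1-\varepsilon}$ of the largest. Finding such a set is NP-hard [21]. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 6. Conclusions

For Ising models with bounded $w$, exact knockoffs within a logarithmic factor of the best possible separation can be sampled in polynomial time. Neither large treewidth nor slow mixing is an obstacle. The same holds for pairwise models on any fixed alphabet, while unrestricted alphabets make the problem as hard to approximate as maximum stable set.

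We do not know whether the factors $w^2$ and $\log p$ in Theorem 3 can be removed. The absolute constants in §4 are large and have not been optimized, so a practical version of that sampler would need a sharper analysis.
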